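\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\title{The Cost of Learning on LoRAs:\\ Universal GL-Invariant Models Are\\ as Hard as Matrix Multiplication}
\author{Claude}
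\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that reads a low-rank adaptation (LoRA) receives factors $U\in\RR^{n\times r}$ and $V\in\RR^{m\times r}$, with $n\ge m\ge r$, and its prediction should not change under the $\GL(r)$ symmetry of the product $UV^\top$. We ask whether such a model can be invariant, universal and linear-time at once, and show that the answer is decided by matrix multiplication. Let $\Rk$ be the tensor rank of multiplying an $n\times r$ matrix by an $r\times r$ matrix. We prove that the invariant encoder of every universal architecture needs $\Rk/18$ nonlinear neurons, at any depth, with any of the usual activations, and with the prediction head free of charge. A canonicalization matches this bound up to a factor $r^{o(1)}\log m$. For smooth encoders, the bound applies as soon as the model can tell one LoRA from its neighbors. We also give a structured variant of $\GL$-net whose $O(nr)$ features preserve all nuclear-norm distances between updates up to a factor $1\pm\epsilon$. It runs in time $O(nr\log n)+nr^{\omega-1+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The exponent $\omega-1$ is optimal, so invariant and universal learning on LoRAs is possible in almost linear time if and only if $\omega=2$.
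\end{abstract}

\section{Introduction}

Low-rank adaptation \citep{hu2021} stores the finetuning update of an $n\times m$ weight matrix as a product $W=UV^\top$ of two factors with $r$ columns. Adapters are small and plentiful, which makes them a convenient form of data. \citet{putterman2024} introduced Learning on LoRAs (LoL), in which a second model reads the factors and predicts properties of the finetune, such as its accuracy or the data it was trained on.

They compare LoL models by three criteria. A model should be \emph{invariant} under $(U,V)\mapsto(UR,VR^{-\top})$ for $R\in\GL(r)$, as this leaves $W$ unchanged. It should be \emph{universal} for continuous invariant functions. Finally, it should be \emph{fast}, ideally taking time proportional to the $(m+n)r$ numbers that it reads. Their Table~1 credits one architecture, $\GL$-net, with all three properties. However, the properties hold at different widths. The running time assumes a constant hidden dimension, in which case the first layer has a kernel and discards most of the input. The proof of universality uses identity layers, in which case the network forms the dense matrix $W$. This raises a question: \emph{can any architecture have all three properties at the same time?}

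In this work, we show that the cost of an invariant and universal model is the cost of a matrix multiplication. Measured in nonlinear neurons, it is the tensor rank of an $n\times r$ by $r\times r$ product, up to a factor $r^{o(1)}\log m$, for all $n\ge m\ge r$ (Theorem~\ref{thm:main}). Measured in running time, the least exponent $\gamma$ in a bound $O((m+n)r^\gamma\log(m+n))$ is $\omega-1$ (Corollary~\ref{cor:exponent}).

The lower bound prescribes no function for the model to compute, and it does not require the hidden layers to be equivariant. Its source is the symmetry itself. Differentiating the statement of invariance produces the infinitesimal action $(X,A)\mapsto XA$, so a matrix product is hidden in the derivatives of every sufficiently expressive invariant function. For example, any smooth invariant network that estimates $\norm{UV^\top}_F$ to within a factor of a million can be converted into an exact matrix multiplication algorithm with a comparable number of multiplications (Theorem~\ref{thm:recognize}).

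The optimal exponent is also compatible with stability. We give $\GL$-net a single structured random layer and keep only the diagonal blocks of its product head. The resulting features are optimal in number up to a constant, and they nearly preserve the nuclear-norm distance between every two rank-$r$ updates (Theorem~\ref{thm:isometry}).

\section{Background and Related Work}

\paragraph{Matrix multiplication and notation}
Let $\Rk(a,b,c)$ be the real tensor rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix, that is, the least number of products in a bilinear algorithm. It is monotone and symmetric in its arguments. The exponent $\omega\ge2$ satisfies $\Rk(r,r,r)\ge r^\omega$, and two $r\times r$ matrices can be multiplied by a bilinear algorithm with $O_\delta(r^{\omega+\delta})$ operations for every $\delta>0$ \citep[Chapter~15]{bcs1997}. It is known that $\omega<2.372$ \citep{alman2025}, and a recent preprint gives $\omega\le9/4$ \citep{openai2026}; we use neither bound. We write $\norm{\cdot}_F$, $\norm{\cdot}_{\mathrm{op}}$ and $\norm{\cdot}_*$ for the Frobenius, operator and nuclear norms, and $C$ for absolute constants.

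\paragraph{Weight-space learning and separating invariants}
Besides the models of \citet{putterman2024}, the closest LoL architecture is that of \citet{han2026}, which canonicalizes an adapter by QR and singular value decompositions in time $O((m+n)r^2)$. Canonicalizations are often necessarily discontinuous \citep{dym2024frames}. \citet{dayan2026} study the expressivity of weight-space networks under permutation symmetries. The method of \citet{dymgortler} gives $O((m+n)r)$ continuous separating invariants $a^\top UV^\top b$, but evaluating them takes quadratic time. We know of no earlier lower bound for general invariant LoL models beyond the size of the input.

\paragraph{Algebraic complexity}
Reading a bilinear algorithm off a Taylor expansion goes back to \citet{strassen1973}, and our third-order version is a local relative of the derivative inequality of \citet{baur1983}. \citet{bkl1991} and \citet{lickteig1990} use differential methods to show that exact tasks and tests of linear algebra are as hard as matrix multiplication. Those results concern a specified algebraic relation. Our encoders are constrained only by their symmetry, and they may lose information and vary with the learning task.

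\paragraph{Sketches of low-rank matrices}
Dense Gaussian measurements embed rank-$r$ matrices stably in dimension $O(nr)$ \citep{candes2011}, but are slow to apply. \citet{forbes2012} give $O(nr)$ measurements based on polynomial evaluation, from which a fast injective encoder can be built; they leave stability to noise open. \citet{harrow2011} preserve the nuclear-norm distance of a given pair of low-rank quantum states in dimension $O(nr)$, using a dense random isometry. Randomized Hadamard transforms come from \citet{ailon2009}, and \citet{cherapanamjeri2022} prove guarantees for them that are uniform over all vectors, with $O(\log^5n)$ repetitions. We borrow their idea of exposing the Gaussian weights in order of importance. We combine it with the transport inequality of \citet{talagrand1996} and an information bound on adaptive selection in the spirit of \citet{russo2016}. The condition that we verify is a form of the quantum-to-classical extractor property of \citet{berta2014}.

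\section{Learning on LoRAs Architectures}

\begin{table}[ht]
\centering
\caption{Invariant LoL models for one LoRA layer with $n\ge m\ge r$. Stable means that distances between features are within constant factors of distances between updates, independently of the dimensions. The notation $\tilde O$ hides a factor $r^{o(1)}\log n$. The last two models are constructed in this section.}
\label{tab:models}
\begin{tabular}{lcccll}
\toprule
Model & GL-Invariant & Universal & Stable & Encoder Time & Features\\
\midrule
MLP + Dense & \cmark & \cmark & \cmark & $O(mnr)$ & $mn$\\
$\GL$-net, constant width & \cmark & \xmark & \xmark & $O(nr)$ & $O(1)$\\
MLP + $\GL$-Pivot & \cmark & \cmark & \xmark & $\tilde O(nr^{\omega-1})$ & $(m+n)r$\\
Block $\GL$-net & \cmark & \cmark & \cmark & $\tilde O(nr^{\omega-1})$ & $O(nr)$\\
\bottomrule
\end{tabular}
\end{table}

We first define the class of models to which our lower bounds apply. We then describe the two new architectures of Table~\ref{tab:models}. Throughout, $n\ge m\ge r\ge2$, and the input is one LoRA layer $x=(U,V)$. With several layers, our encoders can be run on each layer and concatenated, and our lower bounds apply to any one layer after freezing the others.

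\subsection{Invariant Encoders and Their Cost}

\begin{definition}[Encoder]
An encoder with $M$ neurons computes $h_j=\sigma_j(z_j)$ for $j=1,\dots,M$, where $\sigma_j:\RR\to\RR$ and $z_j$ is an affine function of $x,h_1,\dots,h_{j-1}$. Its output $F(x)$ is a vector of affine functions of $x,h_1,\dots,h_M$.
\end{definition}

Depth, skip connections and linear maps are unrestricted. A product of two numbers costs two neurons, because $4ab=(a+b)^2-(a-b)^2$. Hence a program with $N$ additions, multiplications and activation calls is an encoder with at most $2N$ neurons.

We call an activation \emph{tame} if it is definable in the Pfaffian closure of the real field, which is an o-minimal structure \citep{speissegger1999}. Tame activations include polynomials, ReLU, sign, $\sqrt{|t|}$, $\exp$, $\tanh$, GELU, the reciprocal $t^+$ (with $0^+=0$), and their compositions.

A \emph{model} is a composition $\psi\circ F$ of an encoder with an arbitrary function $\psi$, its \emph{head}. An \emph{architecture} is a set of models whose activations come from one finite set of tame functions. Both MLP + Dense and $\GL$-net have this form, with the final MLP as the head. We do not charge for the head, whose size must grow with the target function.

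\begin{definition}[Cost of universality]
Let $\cD$ be the set of pairs $(U,V)$ in which both factors have rank $r$. Following \citet{putterman2024}, an architecture is \emph{universal} if its models approximate every continuous $\GL$-invariant $f:\cD\to\RR$ to any accuracy on any compact subset of $\cD$. Let $M^\star(n,m,r)$ be the least $M$ for which there is a universal architecture whose encoders are all $\GL$-invariant on $\cD$ and have at most $M$ neurons.
\end{definition}

The encoder may be learned: its weights may depend on the target, the compact set and the accuracy.

\subsection{MLP + GL-Pivot: Canonicalization with Few Neurons}

Call a row of $V$ a \emph{pivot} if it is not in the span of the rows above it, and let $\pi(V)\in\{0,1\}^m$ mark the pivots. Let $N\in\RR^{m\times r}$ be the Vandermonde matrix $N_{ij}=i^{j-1}$. Form
\begin{equation}\label{eq:pivot}
Y=U\bigl(V^\top\diag(\pi(V))\,N\bigr),
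\end{equation}
and orthonormalize the columns of $Y$ to get $Q\in\RR^{n\times r}$. The encoder outputs $(Q,\,V(U^\top Q))$, and the head is an MLP. On $\cD$, this output is a canonical representative of the orbit of $(U,V)$. Appendix~\ref{app:pivot} shows that all pivots can be found with $O(\log m)$ rectangular matrix products.

\subsection{Block GL-net: A Stable Model with One Equivariant Layer}\label{sec:block}

Fix $0<\epsilon<1$ and a sufficiently large absolute constant $C_0$, and set
\[
b=2r+\lceil\log_2n\rceil,\qquad T=\lceil b/r\rceil,\qquad s=\lceil C_0r/\epsilon^2\rceil .
\]
Let $K$ be the least power of two with $Kb\ge n$. Pad $U$ and $V$ with zero rows to height $Kb$, and pad $W$ accordingly.

\paragraph{Equivariant linear layer}
Let $H$ be the $K\times K$ Walsh--Hadamard matrix with entries $\pm1$, and let $G_1,\dots,G_K\in\RR^{Ts\times b}$ have independent standard Gaussian entries. The layer maps $(U,V)$ to $(\Phi U,\Phi V)$, where
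\begin{equation}
\Phi=s^{-1/2}\,(H\otimes I_{Ts})\,\diag(G_1,\dots,G_K).
\end{equation}
This is an equivariant linear layer in the sense of \citet{putterman2024}. Unlike the layers that they use, it increases the number of rows, by a factor $O(\epsilon^{-2})$.

\paragraph{Invariant features}
Cut $\Phi$ into $P=KT$ consecutive blocks $\Gamma_1,\dots,\Gamma_P$ of $s$ rows. Where $\GL$-net would form all of $(\Phi U)(\Phi V)^\top$, we form only its diagonal blocks,
\begin{equation}
F(U,V)=\bigl((\Gamma_pU)(\Gamma_pV)^\top\bigr)_{p\le P}=\bigl(\Gamma_pW\Gamma_p^\top\bigr)_{p\le P},
\end{equation}
and pass them to an MLP.

\section{Theory}

We now state our results. The proofs are in Appendices~\ref{app:lower}--\ref{app:isometry}.

\begin{theorem}[Cost of universality]\label{thm:main}
For all $n\ge m\ge r\ge2$ and every $\delta>0$,
\[
\tfrac1{18}\,\Rk(n,r,r)\ \le\ M^\star(n,m,r)\ \le\ O_\delta\Bigl(\Rk(n,r,r)+\bigl(\Rk(m,r,r)+r^{\omega+\delta}\bigr)\log m\Bigr).
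\]
The upper bound is attained by MLP + $\GL$-Pivot.
\end{theorem}

Since $\Rk(n,r,r)\ge r^\omega$, the two sides differ by a factor of at most $r^{o(1)}\log m$. For $n=m=r^k$ with $k$ fixed, we get $M^\star=r^{\omega(k,1,1)+o(1)}$, where $\omega(k,1,1)$ is the exponent of rectangular matrix multiplication. For smooth encoders, much less than universality forces the same cost.

\begin{theorem}[Cost of recognizing one LoRA]\label{thm:recognize}
Let $F$ be an encoder with arbitrary $C^3$ activations that is $\GL$-invariant on all inputs. Suppose that for some $(U_0,V_0)$ and some $t>0$,
\[
F(U,V_0)\ne F(U_0,V_0)\quad\text{whenever }\norm{U-U_0}_F=t .
\]
Then $F$ has at least $\Rk(n,r,r)/18$ neurons. This applies to every such encoder from which $\norm{UV^\top}_F$ can be estimated within a constant factor. Conversely, for every $W_0$, the invariant $\norm{UV^\top-W_0}_F^2$ can be computed with $8\,\Rk(n,r,r)$ neurons.
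\end{theorem}

Without invariance, the function $\norm{U-U_0}_F^2$ makes the required distinction with $nr$ neurons. Any excess over $nr$ is therefore the price of the symmetry.

Fast matrix multiplication relies on cancellation. If each neuron contributes only bounded curvature, the schoolbook count $nr^2$ is necessary whatever the value of $\omega$. At a given input, let $w_j$ be the derivative of $F$ with respect to $h_j$, as computed by backpropagation, and put $\kappa_j=|\sigma_j''(z_j)|\,\norm{\nabla_xz_j}^2\,\norm{w_j}$, with Euclidean norms.

\begin{proposition}[Bounded curvature]\label{prop:curvature}
Let $F$ be a $\GL$-invariant encoder with $C^2$ activations. Suppose that at $(U,V)$ its derivative in $U$ has $\norm{D_UF[X]}\ge\lambda\norm{X}_F$ for all $X$, where $\lambda>0$. Then, with $\nu^2=\norm{U}_{\mathrm{op}}^2+\norm{V}_{\mathrm{op}}^2$,
\[
\nu\sum\nolimits_j\kappa_j\ \ge\ \lambda\,nr^2 .
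\]
\end{proposition}

Our last theorem counts all operations, including the linear ones.

\begin{theorem}[Near-isometry]\label{thm:isometry}
Block $\GL$-net has $O(\epsilon^{-4}nr)$ features, and for every $\delta>0$ they can be computed from $(U,V)$ with
$O(\epsilon^{-2}nr\log n)+O_\delta(\epsilon^{-4}nr^{\omega-1+\delta})$
arithmetic operations. With probability at least $0.9$, all $W,W'\in\RR^{n\times m}$ of rank at most $r$ simultaneously satisfy
\begin{equation}\label{eq:isometry}
(1-\epsilon)\norm{W-W'}_*\ \le\ \frac1P\sum_{p=1}^P\norm{\Gamma_pW\Gamma_p^\top-\Gamma_pW'\Gamma_p^\top}_*\ \le\ (1+\epsilon)\norm{W-W'}_* .
\end{equation}
On this event, the architecture with $\Phi$ frozen is universal.
\end{theorem}

A continuous encoder that separates orbits is injective in $U$ for fixed $V$, so it needs $nr$ features by invariance of domain. For fixed $\epsilon$, the number of features is thus optimal up to a constant.

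\begin{corollary}[Optimal running time]\label{cor:exponent}
Call $\gamma$ achievable if, for all $n\ge m\ge r\ge2$, there is a universal architecture whose encoders are $\GL$-invariant and use $O((m+n)r^\gamma\log(m+n))$ operations. The infimum of the achievable $\gamma$ is $\omega-1$. In particular, it equals $1$ if and only if $\omega=2$.
\end{corollary}

Indeed, Theorem~\ref{thm:isometry} achieves every $\gamma>\omega-1$. If $\gamma$ is achievable, then Theorem~\ref{thm:main} with $n=m=cr$ gives $r^\omega=O(r^{\gamma+1}\log r)$, where $c$ is any fixed positive integer.

\section{Conclusion}

We determined how much computation it takes for an LoL model to be both invariant and universal, and we showed that a small change to $\GL$-net attains the optimal exponent with nearly isometric features. Our results concern exact invariance and exact real arithmetic, and we have not tested the new models experimentally. Two questions remain. When $n$ is a large power of $r$, Block $\GL$-net uses order $(n/r)\,\Rk(r,r,r)$ neurons, and we do not know whether a continuous universal encoder can match the count achieved by pivoting. We also do not know how much can be saved by models that are only approximately invariant.

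\appendix

\section{Proof of the Lower Bounds: Theorems~\ref{thm:main} and~\ref{thm:recognize}}\label{app:lower}

Call an input $x$ \emph{regular} for an encoder if, for each $j$, either $z_j$ is constant near $x$ or $\sigma_j$ is $C^3$ near $z_j(x)$. By induction on $j$, all of $z_j$, $h_j$ and $F$ are $C^3$ near a regular input.

For $A\in\RR^{r\times r}$, let $L_A(U,V)=(UA,-VA^\top)$. If a differentiable function $f$ is $\GL$-invariant, then differentiating along $R=e^{tA}$ gives
\begin{equation}\label{eq:infinitesimal}
Df(x)[L_Ax]=0 .
\end{equation}
For $X\in\RR^{n\times r}$ we write $\bar X=(X,0)$, so that $L_A\bar X=(XA,0)$.

\subsection{Extracting a matrix product}

We first show that the number of neurons bounds the rank of a third derivative.

\begin{lemma}\label{lem:taylor}
Let $F$ have $M$ neurons, let $x$ be regular, and let $f=\norm{F-y}^2$ for a fixed vector $y$. Then the trilinear form $D^3f(x)$ has tensor rank at most $3M$.
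\end{lemma}

\begin{proof}
Work in the ring of Taylor polynomials at $x$, modulo terms of degree at least four. Let $\ell_j=Dz_j(x)$, and let $I$ be the homogeneous ideal generated by $\ell_1^2,\dots,\ell_M^2$. We claim that every $h_j$ is affine modulo $I$. If this holds for the earlier neurons, then $z_j-z_j(x)\equiv\ell_j$, so the square and the cube of $z_j-z_j(x)$ lie in $I$. Hence $h_j$ is either locally constant or congruent to $\sigma_j(z_j(x))+\sigma_j'(z_j(x))\ell_j$, which proves the claim.

Every coordinate of $F$ is therefore affine modulo $I$, and $f$ is congruent to a polynomial of degree at most two. So the cubic part of $f$ lies in $I$, and equals $\sum_j\ell_j^2\mu_j$ for some linear forms $\mu_j$. Polarizing,
\[
D^3f(x)=2\sum_{j=1}^M\bigl(\ell_j\otimes\ell_j\otimes\mu_j+\ell_j\otimes\mu_j\otimes\ell_j+\mu_j\otimes\ell_j\otimes\ell_j\bigr).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:local}
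Let $\Omega\subset\RR^{n\times r}$ be bounded and open, let $U_0\in\Omega$, and fix $V_0$. Let $F$ be an encoder with $M$ neurons that is regular at every point of $\overline\Omega\times\{V_0\}$ and $\GL$-invariant on an open union of orbits containing this set. If $F(U,V_0)\ne F(U_0,V_0)$ for all $U\in\partial\Omega$, then $\Rk(n,r,r)\le18M$.
\end{proposition}

\begin{proof}
Put $f=\norm{F-F(U_0,V_0)}^2$. For small $c>0$, the function $U\mapsto f(U,V_0)-c\norm{U-U_0}_F^2$ is positive on the compact set $\partial\Omega$ and zero at $U_0$. Its minimum over $\overline\Omega$ is thus attained at some $U_1\in\Omega$. At $x=(U_1,V_0)$, the form $\cH(X,Y)=D^2f(x)[\bar X,\bar Y]$ satisfies $\cH(X,X)\ge2c\norm{X}_F^2$.

Identity \eqref{eq:infinitesimal} holds near $x$. Differentiating it in the directions $\bar X$ and $\bar Y$ gives
\begin{equation}\label{eq:third}
\cH(XA,Y)+\cH(X,YA)=-D^3f(x)[\bar X,\bar Y,L_Ax].
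\end{equation}
Split the columns into groups of sizes $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$, and take
\[
X=\begin{pmatrix}X_1&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&Y_2\end{pmatrix},\qquad A=\begin{pmatrix}0&B\\0&0\end{pmatrix}.
\]
Then $YA=0$ and $XA=(0\ \ X_1B)$. Since $\cH$ is positive definite, the left side of \eqref{eq:third} equals $\langle X_1B,\Theta(Y_2)\rangle$ for an invertible linear map $\Theta$ on $\RR^{n\times r_2}$. As a trilinear form in $(X_1,B,Y_2)$, it has rank $\Rk(n,r_1,r_2)$. The right side is obtained from $D^3f(x)$ by a linear substitution in each argument, so its rank is at most $3M$ by Lemma~\ref{lem:taylor}. Finally, $r\le3r_1$ and $r\le2r_2$, so block multiplication gives $\Rk(n,r,r)\le6\,\Rk(n,r_1,r_2)\le18M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recognize}]
Every input is regular, so Proposition~\ref{prop:local} applies with $\Omega$ a ball. For an estimate of $\norm{UV^\top}_F$, take $U_0=0$ and $V_0$ of rank $r$. The estimate is then zero at $(U_0,V_0)$ and positive at every other $(U,V_0)$. For the converse, write
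\[
\norm{UV^\top-W_0}_F^2=\langle U^\top U,V^\top V\rangle-2\langle U,W_0V\rangle+\norm{W_0}_F^2 .
\]
This takes at most $2\Rk(n,r,r)+r^2+nr\le4\Rk(n,r,r)$ products, each costing two neurons.
\end{proof}

\subsection{From universality to recognition}

Tame activations may have kinks and jumps. The next lemma finds a region of guaranteed size that avoids them. We use three facts about o-minimal structures from \citet[Chapters 7, 6 and 4]{dries1998}. A definable function of one variable is $C^3$ outside a finite set. A definable family of nonempty sets has a definable choice function. A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

\begin{lemma}\label{lem:ball}
Fix $M$, a finite set of tame activations, and a closed ball $\cK$ in the input space $\RR^d$. There is $t_0>0$ such that every encoder with at most $M$ neurons and these activations is regular throughout some open ball of radius $t_0$ contained in $\cK$.
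\end{lemma}

\begin{proof}
There are finitely many sequences of activations, so we may fix one. Let $\theta$ be the vector of coefficients of the $z_j$. The sets $B_\theta$ of irregular inputs form a definable family.

Each $B_\theta$ has empty interior. To see this, start from any open ball, and suppose that the first $j-1$ neurons satisfy the regularity condition throughout it. Then $z_j$ is continuous on the ball. Either it is constant there, or its image is an interval of positive length, and we can shrink the ball so that the image avoids the finite exceptional set of $\sigma_j$. After the last neuron we have a ball of regular inputs. Thus $\dim B_\theta<d$.

Suppose that the lemma fails. Then for every $t\in(0,1)$ there is $\theta(t)$ such that $B_{\theta(t)}$ meets every open ball of radius $t$ in $\cK$, and we may choose $\theta(t)$ definably. The set $Z=\{(t,x):0<t<1,\ x\in B_{\theta(t)}\}$ has dimension at most $d$. But $\overline Z\setminus Z$ contains $\{0\}\times\operatorname{int}\cK$, which has dimension $d$. This is a contradiction.
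\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Consider a universal architecture whose encoders are invariant and have at most $M$ neurons. Let $E_k\in\RR^{k\times r}$ consist of the first $r$ columns of $I_k$, and let $\cK$ be the closed Euclidean ball of radius $1/2$ around $(E_n,E_m)$. Then $\cK\subset\cD$, and on $\cK$ the least singular value of $V^\top E_m$ is at least $1/2$. Take $t_0$ from Lemma~\ref{lem:ball} and $\lambda>2\sqrt{nr}/t_0$. Define the continuous invariant target
\[
g(U,V)=\operatorname{dist}_\infty\bigl(\lambda\,UV^\top E_m,\ \mathbb{Z}^{n\times r}\bigr).
\]
Some model $\psi\circ F$ approximates $g$ on $\cK$ with error less than $1/4$.

Let $(U',V_0)$ be the center of a ball of radius $t_0$ in $\cK$ on which $F$ is regular. The map $\Lambda(U)=\lambda UV_0^\top E_m$ is a linear isomorphism. Choose an open unit cube, centered at an integer point, whose closure contains $\Lambda(U')$. Let $\Omega$ and $U_0$ be the preimages of the cube and of its center. The diameter of $\Omega$ is at most $2\sqrt{nr}/\lambda<t_0$, so $\overline\Omega\times\{V_0\}$ lies in the regular ball. We have $g(U_0,V_0)=0$, while $g(U,V_0)=1/2$ for $U\in\partial\Omega$. Hence $F(U,V_0)\ne F(U_0,V_0)$ on $\partial\Omega$, and Proposition~\ref{prop:local} applies.
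\end{proof}

\subsection{Proof of Proposition~\ref{prop:curvature}}

Let $\ell_j=Dz_j(x)$ at $x=(U,V)$. The chain rule gives $D^2h_j=\sigma_j''\,\ell_j\otimes\ell_j+\sigma_j'\,D^2z_j$. Thus each neuron creates one rank-one term, which then passes through the linearized network, and
\[
D^2F(x)=\sum\nolimits_j\sigma_j''(z_j)\,(\ell_j\otimes\ell_j)\,w_j .
\]
Differentiating \eqref{eq:infinitesimal} once gives $D_UF[XA]=-D^2F(x)[\bar X,L_Ax]$. The map $D_UF$ has a left inverse of norm at most $1/\lambda$, and $\norm{L_Ax}\le\nu\norm{A}_F$. So there are matrices $X_j,A_j,Y_j$ with
\[
XA=\sum\nolimits_j\langle X_j,X\rangle\langle A_j,A\rangle\,Y_j,\qquad \norm{X_j}_F\norm{A_j}_F\norm{Y_j}_F\le\kappa_j\nu/\lambda .
\]
Take $X=e_ie_a^\top$ and $A=e_ae_c^\top$, read off the entry $(i,c)$, and sum over $i,a,c$. This gives
$nr^2=\sum_j\langle X_jA_j,Y_j\rangle\le(\nu/\lambda)\sum_j\kappa_j$.
The last step is the known lower bound on the nuclear norm of the matrix multiplication tensor \citep{derksen2016}. \qed

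\section{Proof of the Upper Bound: Theorem~\ref{thm:main}}\label{app:pivot}

We need a version of recursive block elimination \citep{bunch1974} that has no branches and accepts singular matrices.

\begin{lemma}\label{lem:diag}
With $O_\delta(r^{\omega+\delta})$ tame neurons, one can compute from any positive semidefinite $G\in\RR^{r\times r}$ an invertible $B$ for which $\Lambda=B^\top GB$ is diagonal, and also the orthogonal projector onto the range of $G$.
\end{lemma}

\begin{proof}
For $r=1$ take $B=1$. Otherwise split $G$ into four nearly equal blocks, and recursively find $B_1$ and $\Lambda_1$ for $G_{11}$. Put $Z=B_1\Lambda_1^+B_1^\top G_{12}$. Positive semidefiniteness implies that the range of $G_{12}$ lies in that of $G_{11}$, so $G_{11}Z=G_{12}$. Recursively find $B_2$ for the positive semidefinite Schur complement $G_{22}-G_{21}Z$. Then
\[
B=\begin{pmatrix}B_1&-ZB_2\\0&B_2\end{pmatrix}
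\]
diagonalizes $G$. We used two half-size calls and $O(1)$ matrix products, which gives the stated cost. For the projector, apply this construction to $G^2$. The columns of $GB$ are then orthogonal and span the range of $G$, so the projector is $GB\Lambda^+B^\top G$.
\end{proof}

\begin{lemma}\label{lem:pivots}
The vector $\pi(V)$ can be computed with $O_\delta((\Rk(m,r,r)+r^{\omega+\delta})\log m)$ tame neurons.
\end{lemma}

\begin{proof}
Pad $V$ with zero rows to height $2^q<2m$. At stage $i$, divide the rows into $2^i$ equal consecutive intervals. Define $V^{(i)}$ by projecting the rows of each interval $J$ onto the orthogonal complement of the span of all rows of $V$ before $J$. Then $V^{(0)}=V$, and $\pi(V)_j$ is the sign of the squared norm of row $j$ of $V^{(q)}$.

Let $S_J$ be the span of the rows of $V^{(i)}$ in $J$, and let $S_J'\subseteq S_J$ be the span of those in the first half of $J$. The spaces $S_J$ are mutually orthogonal. Let $D$ be the fixed diagonal $0/1$ matrix that selects the first half of every interval. The range of $V^{(i)\top}DV^{(i)}$ is $\bigoplus_JS_J'$, so the orthogonal projector $\Pi$ onto this range acts on each $S_J$ as the projector onto $S_J'$. One projector therefore serves all intervals:
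\[
V^{(i+1)}=V^{(i)}-(I-D)V^{(i)}\Pi .
\]
Each of the $q$ stages takes two rectangular products and one use of Lemma~\ref{lem:diag}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $(U,V)\in\cD$. Right multiplication by an invertible matrix preserves the linear dependencies among rows. Hence $\pi(V)$ is invariant, and so is $Y=W\diag(\pi(V))N$ in \eqref{eq:pivot}. The $r$ pivot rows of $V$ are independent, as are any $r$ rows of $N$. So $V^\top\diag(\pi(V))N$ is invertible, and $Y$ has the same column space as $U$.

Apply Lemma~\ref{lem:diag} to $Y^\top Y$, and set $Q=YB\Lambda^{-1/2}$. This is an orthonormal basis of that column space, and it depends only on $Y$. The output $(Q,W^\top Q)$ is thus invariant. Writing $Q=UR$, we have $U^\top Q=R^{-\top}$, so the output equals $(UR,VR^{-\top})$. Apart from the two lemmas, the encoder uses $O(\Rk(n,r,r))$ neurons.

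It remains to check universality. For compact $\cK\subset\cD$, the outputs lie in
\[
\cK'=\{(Q,VU^\top Q):\ (U,V)\in\cK,\ Q^\top Q=I,\ QQ^\top U=U\},
\]
which is a compact subset of $\cD$. A continuous invariant $f$ satisfies $f=f\circ F$, and an MLP can approximate $f$ uniformly on $\cK'$ \citep{hornik1989}.
\end{proof}

\section{Proof of Near-Isometry: Theorem~\ref{thm:isometry}}\label{app:isometry}

We keep the notation of Section~\ref{sec:block} and put $\rho=2r$. The choice of parameters gives $\rho\le b$, $K\le2^b$, $Kb\le3n$ and $P\le6n/r$. Write $X\in\RR^{Kb\times\rho}$ in blocks $X_a\in\RR^{b\times\rho}$. For a matrix or vector with $Ts$ rows, a superscript $t$ selects its $t$-th group of $s$ rows. Indexing the blocks of $\Phi$ by $p=(k,t)\in[K]\times[T]$, we have
\[
\Gamma_pX=s^{-1/2}\sum_{a=1}^KH_{ka}\,G_a^t\,X_a .
\]
The main step is to show that, for every $X$, the average block nearly reproduces the Gram matrix of $X$. Define
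\[
\Delta(X)=\frac1P\sum_p\norm{(\Gamma_pX)^\top(\Gamma_pX)-X^\top X}_*,\qquad \Delta^\star=\max_{\norm{X}_F\le1}\Delta(X).
\]

\begin{proposition}\label{prop:gram}
For $s\ge r$, we have $\EE\Delta^\star\le C\sqrt{r/s}$.
\end{proposition}

We describe the worst $X$ by a sequence of rank-one pieces in decreasing order of size, each costing $O(b)$ bits. We then show that so little information cannot move the corresponding Gaussian vectors far from fresh ones.

\subsection{Describing a matrix one piece at a time}

\begin{lemma}\label{lem:code}
Let $J=K\rho$. There is a finite set $\cW$ of words $d=(d_1,\dots,d_J)$ with letters $d_j=(a_j,u_j,v_j,c_j)$, where $a_j\in[K]$ and $u_j\in\RR^b$, $v_j\in\RR^\rho$ are unit vectors, such that:
\begin{enumerate}
\item If $i\ne j$ and $a_i=a_j$, then $u_i\perp u_j$ and $v_i\perp v_j$.
\item $c_1\ge\dots\ge c_J\ge0$ and $\sum_jc_j^2\le1$.
\item Given the earlier letters, $d_j$ has at most $N_0\le e^{Cb}$ possible values.
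\item Every $X$ with $\norm{X}_F\le1$ is within Frobenius distance $1/4$ of some $X(d)$, where $X(d)_a=\sum_{j:\,a_j=a}c_ju_jv_j^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=1/40$. For each nonzero subspace $S$ of $\RR^b$ or $\RR^\rho$, fix an $\eta$-net of its unit sphere with at most $(3/\eta)^{\dim S}$ points.

Given $X$, we choose the letters greedily. Before step $j$, let $S_a$ and $S_a'$ be the orthogonal complements of the vectors $u_i$ and $v_i$ already chosen in block $a$. Let the residual $Y_a$ be the orthogonal projection of $X_a$ onto $S_a\otimes S_a'$. Among the blocks chosen fewer than $\rho$ times, let $a_j$ maximize $\norm{Y_a}_{\mathrm{op}}$, and call the maximum $\tau_j$. Take $u_j$ and $v_j$ from the nets of $S_{a_j}$ and $S'_{a_j}$, within $\eta$ of a top singular pair of $Y_{a_j}$. If $\tau_j=0$, take any net points. Property 1 holds, and $\tau_j$ is nonincreasing. After $J$ steps all residuals vanish.

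Step $j$ shrinks the space $S_{a_j}\otimes S'_{a_j}$. Let $\mathcal{L}_j$ be the orthogonal complement of the new space in the old one. The spaces $\mathcal{L}_j$, placed in their blocks, are mutually orthogonal, and $X$ is the sum of its projections $X^{(j)}$ onto them. The matrix $u_jv_j^\top$ lies in $\mathcal{L}_j$, and the choice of net points gives
\[
\norm{X^{(j)}-\tau_ju_jv_j^\top}_F^2\le\norm{Y_{a_j}v_j-\tau_ju_j}^2+\norm{Y_{a_j}^\top u_j-\tau_jv_j}^2\le8\eta^2\tau_j^2 .
\]
So $X$ is within $3\eta\norm{\tau}_2$ of the matrix assembled from the pieces $\tau_ju_jv_j^\top$, which has norm $\norm{\tau}_2$. It follows that $\norm{\tau}_2\le1/(1-3\eta)$.

Let $c_j$ be $(1-3\eta)\tau_j$ rounded down to a multiple of $\eta/\sqrt J$. Property 2 holds, and
\[
\norm{X-X(d)}_F\le\frac{6\eta}{1-3\eta}+\eta<\frac14 .
\]
Let $\cW$ consist of all words obtained in this way. Each letter has at most $K(3/\eta)^{b+\rho}(1+\sqrt J/\eta)\le e^{Cb}$ possible values given its predecessors.
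\end{proof}

\subsection{Replacing selected Gaussians by fresh ones}

We use the inequality of \citet{talagrand1996} in the following form. Let $\mu$ be a probability measure with density $\beta$ relative to the standard Gaussian measure $\gamma$. Let $\mathcal{T}$ be the map that applies conditional quantile transforms one coordinate at a time, so that it sends $\mu$ to $\gamma$. Then
\begin{equation}\label{eq:talagrand}
\int\norm{y-\mathcal{T}(y)}^2\,d\mu(y)\le2\int\log\beta\,d\mu .
\end{equation}
This is the one-dimensional inequality summed by the chain rule for relative entropy. The map $\mathcal{T}$ depends measurably on any parameters of $\beta$.

\begin{lemma}\label{lem:coupling}
Let $d\in\cW$ be any measurable function of $G=(G_1,\dots,G_K)$, and let $g_j=G_{a_j}u_j\in\RR^{Ts}$. Let $\cF_j$ be generated by $d_{\le j}$ and $g_{<j}$, and let $\cF_{J+1}$ be generated by $d$ and $g_{\le J}$. There are vectors $\tilde g_j$ such that $\tilde g_j$ is $\cF_{j+1}$-measurable, is standard Gaussian conditionally on $\cF_j$, and
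\[
\EE\sum_jc_j^2\norm{g_j-\tilde g_j}^2\le4\log N_0 .
\]
\end{lemma}

\begin{proof}
For a fixed, nonrandom prefix of length $j$, the vectors $G_{a_1}u_1,\dots,G_{a_j}u_j$ are independent standard Gaussians, by property 1. The probability that $d$ has this prefix and that $g_{\le j}$ lies in a given set is therefore at most the Gaussian measure of that set. In other words, $(d_{\le j},g_{\le j})$ has a density $\varphi_j\le1$ relative to the product of counting measure and $\gamma^{\otimes j}$.

Let $\alpha_j$ be the conditional probability of $d_j$ given $(d_{<j},g_{<j})$, and let $\beta_j$ be the conditional density of $g_j$ relative to $\gamma$ given $\cF_j$. Evaluate both at the realized values. Since $\varphi_j=\prod_{i\le j}\alpha_i\beta_i$, almost surely
\begin{equation}\label{eq:partial}
\sum_{i\le j}\log\beta_i\le\sum_{i\le j}\log(1/\alpha_i)\qquad\text{for every }j .
\end{equation}
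By property 3, $\EE[\log(1/\alpha_j)\mid d_{<j},g_{<j}]\le\log N_0$. The negative part of $\log\beta_j$ is integrable because $\beta\log\beta\ge-1/e$, so \eqref{eq:partial} shows that all these logarithms are integrable.

Put $c_0=1$ and $c_{J+1}=0$. Multiply \eqref{eq:partial} by $c_j^2-c_{j+1}^2\ge0$ and sum over $j$ to get
\[
\sum_jc_j^2\log\beta_j\le\sum_jc_j^2\log(1/\alpha_j)\le\sum_jc_{j-1}^2\log(1/\alpha_j).
\]
As $c_{j-1}$ is determined by $d_{<j}$, the right side has expectation at most $\log N_0\cdot\EE\sum_jc_{j-1}^2\le2\log N_0$.

Let $\tilde g_j$ be the image of $g_j$ under the map $\mathcal{T}$ of its conditional law given $\cF_j$. Since $c_j$ is $\cF_j$-measurable, \eqref{eq:talagrand} gives $\EE\,c_j^2\norm{g_j-\tilde g_j}^2\le2\,\EE\,c_j^2\log\beta_j$. Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
We proceed in three steps.

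\paragraph{Reduction to words.}
We have $\Delta(X)=\norm{\mathcal{B}(X,X)}$ for a symmetric bilinear map $\mathcal{B}$ into a normed space. Polarization and the parallelogram law give $\norm{\mathcal{B}(X,Y)}\le\Delta^\star\norm{X}_F\norm{Y}_F$. Also, $\mathcal{B}(X,X)-\mathcal{B}(X',X')=\mathcal{B}(X-X',X+X')$ and $\norm{X(d)}_F\le1$. Property 4 now gives $\Delta^\star\le\max_{d\in\cW}\Delta(X(d))+\Delta^\star/2$. Let $d$ be the first maximizer in a fixed ordering of $\cW$, and put $X=X(d)$. Then $\Delta^\star\le2\Delta(X)$.

\paragraph{Replacement.}
Apply Lemma~\ref{lem:coupling} to $d$. For vectors $y_1,\dots,y_J\in\RR^{Ts}$ and $p=(k,t)$, define
\[
Z_p(y)=s^{-1/2}\sum_jH_{ka_j}\,c_j\,y_j^t\,v_j^\top .
\]
Then $\Gamma_pX=Z_p(g)$. The columns of $H$ are orthogonal, and so are the $v_j$ within each block. Hence
\[
\frac1P\sum_p\norm{Z_p(y)}_F^2=\frac1{Ts}\sum_jc_j^2\norm{y_j}^2 .
\]
Write $Z_p=Z_p(g)$ and $\tilde Z_p=Z_p(\tilde g)$. Using $T\ge b/r$, we get
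\[
\EE\frac1P\sum_p\norm{\tilde Z_p}_F^2\le1,\qquad \zeta^2:=\EE\frac1P\sum_p\norm{Z_p-\tilde Z_p}_F^2\le\frac{4\log N_0}{Ts}\le\frac{Cr}{s}.
\]
The inequality $\norm{A^\top B}_*\le\norm{A}_F\norm{B}_F$ and Cauchy--Schwarz give
\begin{equation}\label{eq:replace}
\EE\frac1P\sum_p\norm{Z_p^\top Z_p-\tilde Z_p^\top\tilde Z_p}_*\le2\zeta+\zeta^2 .
\end{equation}

\paragraph{A martingale estimate.}
Fix $p=(k,t)$, and let $S_j$ be the sum of the first $j$ terms of $\tilde Z_p$. The letter $d_j$ and the matrix $S_{j-1}$ are $\cF_j$-measurable, while $\tilde g_j$ is standard Gaussian given $\cF_j$. So $S_j$ is a martingale with $\EE\norm{S_J}_F^2\le1$. Since $X^\top X=\sum_jc_j^2v_jv_j^\top$, we have $\tilde Z_p^\top\tilde Z_p-X^\top X=\Xi+\Xi^\top+\Upsilon$, where
\[
\Xi=\sum_jS_{j-1}^\top(S_j-S_{j-1}),\qquad \Upsilon=\sum_jc_j^2\Bigl(\frac{\norm{\tilde g_j^t}^2}{s}-1\Bigr)v_jv_j^\top .
\]
Both are sums of martingale differences. By property 2 and Doob's inequality,
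\[
\EE\norm{\Xi}_F^2=\frac1s\,\EE\sum_jc_j^2\norm{S_{j-1}}_F^2\le\frac1s\,\EE\max_j\norm{S_j}_F^2\le\frac4s,\qquad \EE\norm{\Upsilon}_F^2=\frac2s\,\EE\sum_jc_j^4\le\frac2s .
\]
These matrices are $\rho\times\rho$, so $\EE\norm{\tilde Z_p^\top\tilde Z_p-X^\top X}_*\le6\sqrt{\rho/s}$. Together with \eqref{eq:replace}, this gives $\EE\Delta(X)\le C\sqrt{r/s}$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:isometry}]
We verify the three claims in turn.

\paragraph{Distances.}
For $C_0$ large enough, Proposition~\ref{prop:gram} and Markov's inequality give $\Delta^\star\le\epsilon/2$ with probability at least $0.9$. Assume this event. By homogeneity, let $\norm{W-W'}_*=1$. The difference has rank at most $\rho$, so its singular value decomposition gives $W-W'=XY^\top$ with $X^\top X=Y^\top Y=\Sigma$ and $\tr\Sigma=1$. Let $A_p$ and $B_p$ be the Gram matrices of $\Gamma_pX$ and $\Gamma_pY$. The averages over $p$ of $\norm{A_p-\Sigma}_*$ and of $\norm{B_p-\Sigma}_*$ are each at most $\epsilon/2$.

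By polar decomposition, $\norm{\Gamma_p(W-W')\Gamma_p^\top}_*=\norm{A_p^{1/2}B_p^{1/2}}_*$. For positive semidefinite $A$ and $B$, the inequality of \citet{powers1970} states that $\norm{A^{1/2}-B^{1/2}}_F^2\le\norm{A-B}_*$. Consequently,
\[
\frac{\tr A_p+\tr B_p-\norm{A_p-B_p}_*}{2}\le\tr\bigl(A_p^{1/2}B_p^{1/2}\bigr)\le\norm{A_p^{1/2}B_p^{1/2}}_*\le\frac{\tr A_p+\tr B_p}{2}.
\]
Averaged over $p$, the left side is at least $1-\epsilon$ and the right side is at most $1+\epsilon/2$. This proves \eqref{eq:isometry}.

\paragraph{Cost.}
There are $Ps^2=O(\epsilon^{-4}nr)$ features. Note that $Ts=O(\epsilon^{-2}b)$. If $r\ge\log_2n$, then $b=O(r)$, and applying all the $G_a$ takes $O(\epsilon^{-2}n/r)$ products of $r\times r$ matrices. Otherwise $b=O(\log n)$, and schoolbook multiplication takes $O(KTsbr)=O(\epsilon^{-2}nr\log n)$ operations. The $2Tsr$ fast Hadamard transforms of length $K$ take $O(\epsilon^{-2}nr\log n)$ operations. The diagonal blocks take $P\lceil s/r\rceil^2=O(\epsilon^{-4}n/r)$ products of $r\times r$ matrices. Each such product costs $O_\delta(r^{\omega+\delta})$.

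\paragraph{Universality.}
By \eqref{eq:isometry}, the features determine $UV^\top$, and this product determines the orbit of $(U,V)\in\cD$ \citep[Lemma~3]{putterman2024}. On a compact set, every continuous invariant function is a continuous function of any continuous invariant map that separates orbits \citep[Proposition~1.3]{dymgortler}. An MLP head approximates that function uniformly \citep{hornik1989}.
\end{proof}

\end{document}
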